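# Either Jumps or Lost Signals: Lower Bounds for Continuous Minimizer Functions of Objectives with Concave Data Fidelity and Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study objectives whose data term and regularization term both use potentials that are concave on each half-line. Nikolova showed that their strict local minimizers solve linear systems. We ask what can be recovered by a choice of such minimizers that is continuous on the whole data space. Its success depends only on signs, and if both potentials have finite slopes at zero, it minimizes an ℓ₁–ℓ₁ objective. Our main result covers infinite slopes too. Take the identity prior and $q$ Gaussian measurements of a signal of length $p$, with $L=\log(p/q)$ between a large constant and $q^{1/6}$. With high probability, every continuous choice fails on all but an exponentially small fraction of the signed supports of size $s\ge125\,q\log L/L$. This is within a factor $O(\log L)$ of the limit of ℓ₁ minimization, whereas global minimizers of suitable concave objectives reach $s=\lfloor q/2\rfloor$. For ideal low-pass data and infinite slopes, we find to within one pixel the separation that a continuous choice needs to resolve two opposite spikes. At large amplitudes, the lower bounds persist when jumps of sublinear size are allowed.

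**Keywords:** Compressed sensing, Inverse problems, Minimizer functions, Non-convex analysis, Regularization, Super-resolution.

## 1 Introduction

An unknown $u\in\mathbb R^p$ is to be estimated from data $v=Au+h\in\mathbb R^q$, where $h$ is an error. The estimate is a local minimizer of

$$\mathfrak F(u,v)=\sum_{i=1}^q\psi\big(\langle a_i,u\rangle-v[i]\big)+\beta\sum_{j=1}^r\varphi\big(\langle g_j,u\rangle\big),\qquad\beta>0. \tag{1}$$

Here $a_i^\top$ and $g_j^\top$ are the rows of $A$ and of a matrix $G$. We allow $r=0$. Two assumptions hold throughout.

**H1** $\ker A\cap\ker G=\{0\}$.

**H2** *The functions $\psi$ and $\varphi$ are even, continuous and zero at zero. On $(0,\infty)$ they are increasing, concave and $\mathcal C^1$.*

A third one is used only where stated. It holds for $|t|^\alpha$, $0<\alpha<1$.

**H3** $\psi'(0^+)=\varphi'(0^+)=+\infty$.

Nikolova [13] showed that a strict local minimizer of (1) is determined by the data equations and the prior equations that it satisfies exactly. She proved a converse for infinite slopes, and studied stability through linear minimizer functions defined near a given $v$. We examine how far such stability can be made global.

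**Definition 1.** *A* minimizer function *is a map $\mathcal U:\mathbb R^q\to\mathbb R^p$ such that each $\mathcal U(v)$ is a strict local minimizer of $\mathfrak F(\cdot,v)$. A map $\mathcal U$ is* asymptotically continuous *if*

$$\operatorname{jump}(\mathcal U,v):=\limsup_{v'\to v}\|\mathcal U(v')-\mathcal U(v)\|=o(\|v\|)\quad\text{as }\|v\|\to\infty .$$

*It* loses *the pair $(u,h)$ if $\|\mathcal U(t(Au+h))-tu\|\to\infty$ as $t\to+\infty$. It loses the signal $u$ if it loses $(u,0)$.*

For a continuous minimizer function, losing $(u,h)$ turns out to mean simply that $\mathcal U(Au+h)\ne u$.

Our main result, Theorem 3, concerns $G=\mathrm I$ and a Gaussian $A$, with $L=\log(p/q)$ between a large constant and $q^{1/6}$. With high probability, every asymptotically continuous minimizer function loses nearly all $s$-sparse sign patterns unless

$$q>\frac{s\,\log(p/q)}{125\,\log\log(p/q)} .$$

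This holds for all potentials, all $\beta$ and all rules for choosing among the local minimizers. By comparison, global minimizers of $|t|^\alpha$ penalties need only $O(s+\alpha s\log(p/s))$ measurements [2].

Logarithmic lower bounds are known for ℓ₁ minimization and, equivalently, for faces of centrally symmetric polytopes [5], [10]. A bound of order $\alpha s\log(p/s)$ is known for global $\ell_\alpha$ minimization [8]. Obstructions to continuous best and near-best approximation are given in [9]. These results use convexity or (near) global optimality. We assume neither, and we assume no modulus of continuity.

The geometric objects behind our problem are complete fans on centrally symmetric sets of rays. Pfeifle [16] bounded the neighborliness of centrally symmetric fans with $2d+4$ rays in dimension $d$; see also [14, Sect. 5]. Abstract centrally symmetric spheres obey no logarithmic bound [15], so a proof has to use the geometry of $A$.

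### 1.1 Motivation

*Example 1.* Let $p=1$, $q=8$ and

$$\mathfrak F(u,v)=\sum_{i=1}^8|u-v[i]|^{1/2}+|u|^{1/2}.$$

The local minimizers are the nine numbers $0,v[1],\dots,v[8]$. For $v=(0,0,0,1,1,1,1,t)$, the global minimizer jumps from $0$ to $1$ as $t$ crosses $1/2$.

The median of the nine numbers is a continuous minimizer function. So is Tukey's ninther, the median of the medians of three fixed triples. The ninther minimizes no weighted ℓ₁ objective. Indeed, it lets two numbers from each of two triples outvote the other five. Every such quadruple would need half of the total weight, while on average it carries $4/9$. So bounds for convex objectives do not settle our question.

*Example 2.* Let $G=\mathrm I$ and $\operatorname{rank}A=q$, and let any $2s$ columns of $A$ be independent. For a Gaussian matrix, $q=2s$ suffices. Each of our two requirements, taken alone, allows the recovery of all $s$-sparse signals.

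First take $\psi=\varphi=|t|^\alpha$ with $\alpha$ and $\beta$ small. Then every $s$-sparse $u$ is the unique global minimizer of $\mathfrak F(\cdot,Au)$, by a standard argument (cf. [7]). A small $\beta$ forces an exact fit. By compactness, the $(2s+1)$-th largest modulus in a vector of $\ker A$ is at least a fixed fraction of the largest, which gives the null space property for small $\alpha$.

Second, $Au\mapsto u$ is continuous on the closed set of data produced by $s$-sparse signals. By Tietze's theorem it extends continuously to $\mathbb R^q$, although the extension need not return local minimizers.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_i$ for the canonical basis vectors and $\sharp$ for cardinality. Logarithms are natural. The *pattern* of a pair is

$$\omega(u,h)=\operatorname{sign}(Gu,h)\in\{-1,0,1\}^{r+q}.$$

We write $\omega'\preceq\omega$ if $\omega'$ is obtained from $\omega$ by replacing some entries with zero.

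### 1.3 Outline of the Paper

Section 2 describes strict minimizers and constructs a continuous minimizer function. Section 3 gives the structure of all such functions. The Gaussian lower bound is proved in section 4. Section 5 treats super-resolution and polynomial fitting.

## 2 Preliminaries

### 2.1 Strict Minimizers Are Vertices

Given $u$ and $v$, put $\nu=\{i:\langle a_i,u\rangle=v[i]\}$ and $\sigma=\{j:\langle g_j,u\rangle=0\}$. We call $u$ a *vertex* for $v$ if the vectors $a_i$, $i\in\nu$, and $g_j$, $j\in\sigma$, span $\mathbb R^p$.

The set $V(v)$ of vertices has at most $N=\binom{q+r}{p}$ elements. Each is the image of $v$ under one of finitely many linear maps, and $V(tv)=tV(v)$ for $t>0$. A *vertex map* is a map $\mathcal U$ with $\mathcal U(v)\in V(v)$ for all $v$.

The next lemma is essentially [13, Theorems 2 and 4].

**Lemma 1.** *Every minimizer function is a vertex map. Under H3, every vertex map is a minimizer function.*

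*Proof.* If $u$ is not a vertex, take $w\neq0$ orthogonal to the rows indexed by $\nu$ and $\sigma$. Then $t\mapsto\mathfrak F(u+tw,v)$ is concave near zero, so it has no strict minimum there.

If $u$ is a vertex, any displacement $w$ gives one of the terms indexed by $\nu$ or $\sigma$ an argument of modulus at least $c\|w\|$, with $c>0$. Under H3, this term dominates every multiple of $\|w\|$ as $w\to0$. The other terms indexed by $\nu$ or $\sigma$ do not decrease, and the remaining terms are locally Lipschitz. ∎

Our lower bounds are proved for vertex maps. They therefore hold even if the potentials and $\beta$ are tuned to the data.

### 2.2 Continuous Vertex Maps Do Exist

**Lemma 2.** *There is a continuous vertex map $\mathcal U$ such that $\mathcal U(Au)=u$ whenever $u$ is the unique minimizer of $\|Gx\|_1$ subject to $Ax=Au$.*

*Proof.* For positive weights $c$, put

$$F_c(x,v)=\sum_i c_i\,|\langle a_i,x\rangle-v[i]|+\sum_j c_{q+j}\,|\langle g_j,x\rangle| .$$

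Let $u$ be as in the statement. The derivative of $\|G\cdot\|_1$ at $u$ is positive in every nonzero direction of $\ker A$. By compactness, the derivative of $F_c(\cdot,Au)$ at $u$ is positive in all unit directions when $c=(1,\dots,1,\beta_0,\dots,\beta_0)$ with $\beta_0$ small. This persists for nearby $c$. These derivatives depend on $u$ only through $\operatorname{sign}(Gu)$, so one open set of weights serves all such $u$.

By H1, the minimizers of $F_c(\cdot,v)$ form a nonempty compact convex set. It is a union of faces of the arrangement of the hyperplanes $\langle a_i,x\rangle=v[i]$ and $\langle g_j,x\rangle=0$. Unless it is a single vertex, it contains an edge. The direction $w$ of this edge belongs to a finite list independent of $v$, and

$$\sum_i\pm c_i\langle a_i,w\rangle+\sum_j\pm c_{q+j}\langle g_j,w\rangle=0$$

for some signs. By H1 this is a nontrivial linear equation in $c$.

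Choose $c$ in our open set that satisfies none of these finitely many equations. For every $v$, the minimizer $\mathcal U(v)$ is then unique and is a vertex. The map $\mathcal U$ is locally bounded and has a closed graph, so it is continuous. ∎

## 3 Only the Signs Matter

### 3.1 Sublinear Jumps Can Be Removed

**Lemma 3.** *Let $\mathcal U$ be an asymptotically continuous vertex map. There is a continuous, positively homogeneous vertex map $\mathcal U_\infty$ such that, for each $v$,*

$$\mathcal U(tv)=t\,\mathcal U_\infty(v)\quad\text{for all large }t .$$

*If $\mathcal U$ is continuous, then $\mathcal U=\mathcal U_\infty$.*

*Proof.* Put $\varepsilon(R)=\sup_{\|v\|\ge R}\operatorname{jump}(\mathcal U,v)/\|v\|$, so that $\varepsilon(R)\to0$. Fix $v\ne0$. The function $y(t)=\mathcal U(tv)/t$ takes its values in the finite set $V(v)$. Hence, for $t'$ close enough to $t$,

$$\|y(t')-y(t)\|\le\varepsilon(t\|v\|)\,\|v\| . \tag{2}$$

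For large $t$, this bound is below the least distance between two points of $V(v)$. So $y$ is eventually constant. Call its final value $\mathcal U_\infty(v)$, and put $\mathcal U_\infty(0)=0$. This defines a positively homogeneous vertex map.

Join two points of $V(v)$ when their distance is at most $\varepsilon(\|v\|)\|v\|$. By (2), the component containing $y(t)$ is the same for all $t\ge1$. Thus

$$\|\mathcal U(v)-\mathcal U_\infty(v)\|\le N\varepsilon(\|v\|)\,\|v\| . \tag{3}$$

It follows that $\operatorname{jump}(\mathcal U_\infty,v)/\|v\|\le(2N+1)\varepsilon(R)$ for $\|v\|>R$. The left side is constant along rays, so it is zero. Continuity at the origin holds because vertices have norm $O(\|v\|)$. If $\mathcal U$ is continuous, then $\varepsilon=0$ in (3). ∎

### 3.2 The Recovered Patterns Tile the Data Space

For a pattern $\omega$, put

$$C_\omega=\{(u,h):\omega(u,h)=\omega\},\qquad \mathcal M(u,h)=Au+h,\qquad K_\omega=\mathcal M(C_\omega).$$

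We consider only patterns with $C_\omega\neq\varnothing$. Each $C_\omega$ is a relatively open convex cone. Its closure is the union of the cones $C_{\omega'}$ with $\omega'\preceq\omega$, and these have smaller dimension when $\omega'\ne\omega$.

Call $\omega$ *regular* if $\mathcal M$ is injective on the linear span of $C_\omega$. In that case $\dim C_\omega\le q$. Directly from the definitions, $u$ is a vertex for $v$ if and only if $\omega(u,v-Au)$ is regular.

**Theorem 1.** *Let $\mathcal U$ be an asymptotically continuous vertex map. There is a set $\Sigma$ of regular patterns such that:*

*(i) $\mathcal U_\infty(Au+h)=u$ if and only if $\omega(u,h)\in\Sigma$, and $\mathcal U$ loses exactly the other pairs;*

*(ii) if $\omega\in\Sigma$ and $\omega'\preceq\omega$, then $\omega'\in\Sigma$;*

*(iii) the cones $K_\omega$, $\omega\in\Sigma$, form a partition of $\mathbb R^q$.*

*Proof.* Put $\mathcal D(v)=\big(\mathcal U_\infty(v),\,v-A\mathcal U_\infty(v)\big)$. This map is continuous and $\mathcal M\mathcal D(v)=v$. Let $\Sigma$ be the set of patterns of its values. They are all regular.

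Take $\omega\in\Sigma$ with $\dim C_\omega=q$. The cone $C_\omega$ meets the closure of no other regular cone, so $\mathcal D^{-1}(C_\omega)$ is open. This set is also closed in $K_\omega$, since it is where $\mathcal D$ agrees with the linear inverse of $\mathcal M:C_\omega\to K_\omega$. It is nonempty and $K_\omega$ is connected, so it equals $K_\omega$. By continuity,

$$\mathcal D\mathcal M=\mathrm{id}\quad\text{on }\overline{C_\omega}. \tag{4}$$

The images of the cones of dimension less than $q$ lie in finitely many proper subspaces. Every $v$ is a limit of points outside these subspaces. Hence $\mathcal D(v)\in\overline{C_\omega}$ for some $\omega\in\Sigma$ with $\dim C_\omega=q$. Every pair whose pattern is $\preceq\omega(\mathcal D(v))$ lies in the same closure, so it is fixed by $\mathcal D\mathcal M$.

This proves (ii) and the equivalence in (i). The rest of (i) follows from Lemma 3. Finally, $\mathcal D$ and $\mathcal M$ are mutually inverse between $\mathbb R^q$ and $\bigcup_{\omega\in\Sigma}C_\omega$, which gives (iii). ∎

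### 3.3 Finite Slopes Lead Back to Convexity

**Theorem 2.** *Suppose that $\psi'(0^+)$ and $\varphi'(0^+)$ are finite. If $\mathcal U$ is a continuous minimizer function, then each $\mathcal U(v)$ is a global minimizer of*

$$x\mapsto\psi'(0^+)\,\|Ax-v\|_1+\beta\,\varphi'(0^+)\,\|Gx\|_1 . \tag{5}$$

*Proof.* Put $u=\mathcal U(v)$. By Lemmas 1 and 3, $tu$ is a local minimizer of $\mathfrak F(\cdot,tv)$ for every $t>0$. So the derivative of $\mathfrak F(\cdot,tv)$ at $tu$ in any direction $w$ is nonnegative. The signs of the arguments of the potentials do not depend on $t$, and their moduli tend to zero with $t$. As $t\searrow0$, this derivative therefore tends to the derivative of (5) at $u$ in the direction $w$. The conclusion follows because (5) is convex. ∎

With finite slopes, then, $\mathcal U(Au)=u$ requires that $u$ minimize $\|Gx\|_1$ subject to $Ax=Au$. By Example 1, there is no analogous reduction to a weighted ℓ₁ objective under H3.

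## 4 Gaussian Measurements

In this section we assume the following, where $L_0$ is a sufficiently large absolute constant.

**H4** *$G=\mathrm I$, the entries of $A$ are independent $\mathcal N(0,1)$ variables, and $L=\log(p/q)$ satisfies $L_0\le L\le q^{1/6}$.*

By rotation invariance, the result also covers any fixed orthogonal $G$.

The idea is to turn $\Sigma$ into a statistical test. If $\Sigma$ contains many sparse patterns, this test distinguishes slightly noisy sparse data from pure noise. A second moment bound shows that no test can do so.

We fix

$$k=\lceil q/L^2\rceil,\qquad n=\lceil62\,q\log L/L\rceil,\qquad\gamma=L^{-2},\qquad\eta=L^{-15},\qquad\tau^2=1+\gamma^2+\eta^2 .$$

Then $L^4\le k\le2q/L^2$, $2n<q$, $q/n\le L$ and $1\le\tau^2\le2$.

Let $B=[A,\ \sqrt q\,\mathrm I]$ have columns $b_j$, and let $B_T$ be the submatrix with columns in $T$. Writing $y=(u,h/\sqrt q)$, we have

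$$K_\omega=\{By:\operatorname{sign}y=\omega\}.$$

A pattern is regular exactly when the columns in its support are independent.

### 4.1 Every Basis Has Few Weak Directions

We use two known estimates for a matrix $\Gamma$ with independent $\mathcal N(0,1)$ entries.

- If $\Gamma$ has size $m\times m'$, then $\mathbb P(\|\Gamma\|>\sqrt m+\sqrt{m'}+t)\le e^{-t^2/2}$ for $t>0$ [4].
- If $\Gamma$ has size $m\times m$ and $k\le m/2$, its $k$-th smallest singular value exceeds $c_0k/\sqrt m$ with probability at least $1-e^{-k^2}$, where $c_0>0$ is absolute. This is due to Szarek [19]; see also [12, Theorem 1.2].

**Lemma 4.** *With probability at least $1-3e^{-q}$, the following hold.*

*(a) $\|B_T\|\le L\sqrt q$ whenever $\sharp T\le q$.*

*(b) For each $T$ with $\sharp T=q$, there is a subspace $W_T$ of dimension at most $2k$ such that*

$$\operatorname{dist}(w,W_T)\le L^4\,\|B_T^\top w\|/\sqrt q\qquad\forall w\in\mathbb R^q .$$

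*(c) For each unit vector $w$, at most $p/16$ indices $j\le p$ satisfy $|\langle w,b_j\rangle|\le1/100$.*

*Proof.* There are at most $(2ep/q)^q\le e^{2qL}$ sets $T$ of size $q$.

(a) For each of them, $\|B_T\|\le3\sqrt q+\sqrt{6qL}\le L\sqrt q$, except with probability $e^{-3qL}$. Take a union bound.

(b) Write $B_T=[A',\ \sqrt q\,\mathrm I_R]$, where $A'$ consists of $m$ columns of $A$ and $\sharp R=q-m$. Let $\Gamma$ be the $m\times m$ submatrix of $A'$ with rows outside $R$. Split $w=w_R+w'$, with $w_R$ supported on $R$ and $w'$ off $R$. By (a),

$$\|w_R\|\le\|B_T^\top w\|/\sqrt q,\qquad\|\Gamma^\top w'\|\le(1+L)\,\|B_T^\top w\| .$$

If $m<2k$, let $W_T$ consist of all vectors supported off $R$.

Otherwise, let $W_T$ be spanned by the left singular vectors of the $k-1$ smallest singular values of $\Gamma$. Except with probability $e^{-k^2}$,

$$\operatorname{dist}(w',W_T)\le\frac{L^2}{c_0\sqrt q}\,\|\Gamma^\top w'\| ,$$

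which gives (b). The union bound applies because $k^2\ge q^2/L^4\ge3qL$.

(c) Take a $1/1200$-net of the unit sphere with at most $3600^q$ points. For a net point $w'$, each event $|\langle w',b_j\rangle|\le1/50$, $j\le p$, has probability below $0.016$. By Hoeffding's inequality, at most $p/32$ of them occur, except with probability $e^{-p/2500}$.

Since $p=qe^L$, with probability at least $1-e^{-q}$ this holds at all net points and also $\|A\|\le2\sqrt p$. If $\|w-w'\|\le1/1200$, the norm bound allows at most $p/36$ indices $j\le p$ with $|\langle w-w',b_j\rangle|>1/100$. Finally, $1/32+1/36<1/16$. ∎

### 4.2 Pure Noise Yields Few Small Entries

In this subsection and the next, fix a matrix $A$ satisfying (a)–(c) and any set $\Sigma$ given by Theorem 1 for this matrix. Each $v$ has a unique representation $v=By(v)$ with $\operatorname{sign}y(v)\in\Sigma$.

Put $\lambda=L^{-6}/\sqrt q$. Call $v$ *balanced* if $y(v)$ has exactly $q$ nonzero entries and fewer than $k$ of them have modulus at most $\lambda$. Let $Q$ be the law $\mathcal N(0,\tau^2\mathrm I_q)$.

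**Lemma 5.** $Q\{v\text{ is not balanced}\}\le2e^{-k}$.

*Proof.* Cones of dimension less than $q$ are null sets, and $Q\{\|v\|>3\sqrt q\}\le e^{-q/2}\le e^{-k}$.

Take $\omega\in\Sigma$ with support $T$ of size $q$, and $R\subset T$ with $\sharp R=k$. Put

$$E_{\omega,R}=\big\{v\in K_\omega:\ \|v\|\le3\sqrt q,\ \ |y(v)[j]|\le\lambda\ \ \forall j\in R\big\}.$$

In the basis $B_T$, multiply the coordinates indexed by $R$ by $L^3$. This linear map preserves $K_\omega$ and has determinant $L^{3k}$. By (a), it moves a point of $E_{\omega,R}$ by at most

$$\delta=L\sqrt q\cdot L^3\lambda\sqrt k=L^{-2}\sqrt k .$$

Since $\sqrt q\le L\sqrt k$, we have $3\sqrt q\,\delta+\delta^2/2\le k$. So the density of $Q$ decreases by a factor of at most $e^k$, and

$$Q(E_{\omega,R})\le e^kL^{-3k}\,Q(K_\omega).$$

There are $\binom qk\le(eL^2)^k$ choices of $R$, and the cones $K_\omega$ are disjoint. The sum over $\omega$ and $R$ is thus at most $(e^2/L)^k\le e^{-k}$. ∎

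### 4.3 Recovered Patterns Can Be Detected

Draw a uniform $n$-subset $S$ of $\{1,\dots,p\}$, and then a uniform $n$-subset $S'$ of its complement. Define $x\in\mathbb R^p$ by

$$x[j]=\pm\gamma/\sqrt n\ \ (j\in S),\qquad x[j]=\pm1/\sqrt n\ \ (j\in S'),\qquad x[j]=0\ \text{ otherwise},$$

with independent fair signs. Then $\operatorname{sign}x$ is uniform among the sign vectors with $2n$ nonzero entries. We compare two laws for the pair $(S,v)$.

- Under $\mathbb P_1$, $v=Ax+\eta z$, with $z\sim\mathcal N(0,\mathrm I_q)$ independent of $x$.
- Under $\mathbb P_0$, $v\sim Q$ is independent of $S$.

The test may look at $S$. The small amplitude $\gamma$ ensures that this reveals little about $v$.

**Lemma 6.** *Let $\theta$ be the probability that $\omega(x,0)\in\Sigma$. There is a Borel set $\mathcal T$ of pairs $(S,v)$ with*

$$\mathbb P_0(\mathcal T)\le3e^{-k}\qquad\text{and}\qquad\mathbb P_1(\mathcal T)\ge\theta/2 .$$

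*Proof.* **The test.** Let $v$ be balanced and let $T$ be the support of $y(v)$. The matrix $B_T$ is invertible. For each $R\subset T$ with $\sharp R=2k$, put

$$W_{T,R}=W_T+\big\{w:\langle w,b_j\rangle=0\ \ \forall j\in T\setminus R\big\}.$$

This subspace has dimension at most $4k$. Fix an $L^{-2}$-net of its unit sphere with at most $(3L^2)^{4k}$ points. Let $\mathcal L_T$ be the union of these nets over $R$. Then

$$\sharp\mathcal L_T\le\binom q{2k}(3L^2)^{4k}\le L^{13k}.$$

We put $(S,v)$ in $\mathcal T$ in two cases: when $v$ is not balanced, and when $v$ is balanced and some $w'\in\mathcal L_T$ satisfies $|\langle w',b_j\rangle|\le1/100$ for at least half of the indices $j\in S$.

**Under $\mathbb P_0$.** The list $\mathcal L_T$ is independent of $S$. By (c), a given $w'$ meets the last condition with probability at most $2^n16^{-n/2}=2^{-n}$. With Lemma 5,

$$\mathbb P_0(\mathcal T)\le2e^{-k}+L^{13k}2^{-n}\le3e^{-k}.$$

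**Under $\mathbb P_1$.** With probability at least $\theta/2$, we have both $\omega(x,0)\in\Sigma$ and $\|z\|\le2\sqrt q$. We show that then $(S,v)\in\mathcal T$. We may assume that $v$ is balanced.

Put $y=y(v)$ and $\omega=\operatorname{sign}y$. The convex cone $K_\omega$ is open. As $2n<q$, the patterns $\omega$ and $\omega(x,0)$ differ. By Theorem 1(iii), $K_\omega$ is disjoint from $K_{\omega(x,0)}$. So there is a unit vector $w$ such that $\langle w,\cdot\rangle$ is nonnegative on the first cone and nonpositive on the second. These inequalities extend to the generators of the cones, whence

$$\sum_{j\in T}|y[j]|\,|\langle w,b_j\rangle|+\sum_{j\in S\cup S'}|x[j]|\,|\langle w,b_j\rangle|=\langle w,v-Ax\rangle\le2\eta\sqrt q . \tag{6}$$

By (6), at most $2\eta\sqrt q/(2L^{-7}\lambda)=q/L^2\le k$ indices $j\in T$ have both $|y[j]|>\lambda$ and $|\langle w,b_j\rangle|>2L^{-7}$. Since $v$ is balanced, there is $R\subset T$ with $\sharp R=2k$ and

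$$|\langle w,b_j\rangle|\le2L^{-7}\qquad\forall j\in T\setminus R .$$

Write $w=w_1+w_2$, with $B_T^\top w_1$ supported on $R$ and $B_T^\top w_2$ on $T\setminus R$. Then $\|B_T^\top w_2\|\le2L^{-7}\sqrt q$. Applying (b) to $w_2$ gives $\operatorname{dist}(w,W_{T,R})\le2L^{-3}$. Hence some $w'\in\mathcal L_T$ satisfies

$$\|w-w'\|\le4L^{-3}+L^{-2}\le2L^{-2}.$$

Now use the second sum in (6), together with (a):

$$\frac1n\sum_{j\in S}|\langle w',b_j\rangle|\le\frac{2\eta}{\gamma}\sqrt{\frac qn}+L\sqrt{\frac qn}\,\|w-w'\|\le\frac3{\sqrt L}\le\frac1{200}.$$

At least half of the terms are therefore at most $1/100$, and $(S,v)\in\mathcal T$. ∎

### 4.4 Almost All Sparse Patterns Are Lost

Put $\chi(A)=\mathbb E_0\big[(d\mathbb P_1/d\mathbb P_0)^2\big]$. This number does not depend on $\Sigma$. The next computation adapts one of Reeves, Xu and Zadik [17].

**Lemma 7.** $\mathbb E\,\chi(A)\le e^{k/4}$.

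*Proof.* Given $S$, let $x$ and $\tilde x$ be independent copies of the signal. Put $c=\langle x,\tilde x\rangle$, and let $\phi_t$ be the density of $\mathcal N(0,t^2)$.

For a Gaussian row $a$, the mean of $\phi_\eta(\xi-\langle a,x\rangle)\,\phi_\eta(\xi-\langle a,\tilde x\rangle)$ is the density at $(\xi,\xi)$ of a centered normal pair with variances $\tau^2$ and covariance $c$. Dividing by $\phi_\tau$ and integrating gives

$$\int_{\mathbb R}\frac{\exp\big(-\xi^2/(\tau^2+c)\big)}{2\pi\sqrt{\tau^4-c^2}\;\phi_\tau(\xi)}\,d\xi=\frac{\tau^2}{\tau^2-c}.$$

The rows are independent, so $\mathbb E\,\chi(A)=\mathbb E\big[\big(\tau^2/(\tau^2-c)\big)^q\big]$.

Let $H$ be the size of the intersection of the two copies of $S'$. Then $c\le\gamma^2+H/n$. The function $t\mapsto\log\big(\tau^2/(1+\eta^2-t)\big)$ is convex on $[0,1]$. It is at most $\gamma^2$ at $0$ and at most $31\log L$ at $1$. By the choice of $n$,

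$$q\log\frac{\tau^2}{\tau^2-c}\le q\gamma^2+31\,q\log L\cdot\frac Hn\le q\gamma^2+\frac{LH}2 .$$

A fixed set of $l$ indices lies in $S'$ with probability at most $(n/(p-n))^l$. Summing over subsets gives $\mathbb E(1+t)^H\le\big(1+tn/(p-n)\big)^n$ for $t\ge0$. Therefore

$$\mathbb E\,\chi(A)\le\exp\Big(q\gamma^2+\frac{n^2e^{L/2}}{p-n}\Big)\le\exp\big(qL^{-4}+qe^{-L/2}\big)\le e^{k/4}.\qquad∎$$

**Theorem 3.** *Assume H4 and put $\varepsilon=\exp\big(-q/(5L^2)\big)$. With probability at least $1-\varepsilon$, the matrix $A$ has the following property.*

*Let $\mathcal U$ be any asymptotically continuous vertex map. In particular, it may be any asymptotically continuous minimizer function of (1). Let $s$ be an integer with*

$$125\,\frac{q\log L}{L}\le s\le p .$$

*Then, for all but a fraction $\varepsilon$ of the $2^s\binom ps$ sign vectors with $s$ nonzero entries, $\mathcal U$ loses every signal $u$ with that sign vector. If $\mathcal U$ is continuous, then $\mathcal U(Au)\neq u$ for all these signals.*

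*Proof.* By Lemmas 4 and 7 and Markov's inequality, properties (a)–(c) and the bound $\chi(A)\le e^{k/2}$ hold with probability at least

$$1-3e^{-q}-e^{-k/4}\ge1-\varepsilon .$$

Fix such an $A$, and then any $\mathcal U$, with its set $\Sigma$. Lemma 6 and the Cauchy–Schwarz inequality give

$$\theta\le2\,\mathbb P_1(\mathcal T)\le2\sqrt{\chi(A)\,\mathbb P_0(\mathcal T)}\le2\sqrt3\,e^{-k/4}\le\varepsilon .$$

We have $s\ge2n$. Take a uniform sign vector with $s$ nonzero entries and keep $2n$ of them at random. The result is uniform among the sign vectors with $2n$ nonzero entries. By Theorem 1(ii), if the first pattern (with $h=0$) is in $\Sigma$, then so is the second. So the first is in $\Sigma$ with probability at most $\theta$. Theorem 1(i) completes the proof. ∎

**On the sharpness of the bound.** Under H4, ℓ₁ minimization recovers most sign patterns with $s\le q/(3L)$, with high probability [1], [5]. By Lemmas 1 and 2, under H3 a continuous minimizer function does the same. So the threshold in Theorem 3 is optimal up to a factor $O(\log\log(p/q))$. By Example 2, dropping either the continuity or the vertex property allows $s=\lfloor q/2\rfloor$.

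## 5 Two Special Cases

### 5.1 Super-resolution

Let $G=\mathrm I$ and $p\ge q=2m+1$, with $m\ge1$. The data are samples of an ideal low-pass filtering of $u$:

$$(Au)[i]=\sum_{j=1}^p\kappa\Big(\frac iq-\frac jp\Big)u[j],\qquad\kappa(t)=\frac1q\sum_{|l|\le m}\cos(2\pi lt). \tag{7}$$

Pixel indices are taken modulo $p$.

We use a classical fact. *A nonzero finitely supported real measure on $\mathbb R/\mathbb Z$ that annihilates the trigonometric polynomials of degree at most $l$ has at least $2l+2$ cyclic sign changes.* Otherwise, a product of factors $\sin\pi(t-t_i)$, one for each sign change, would have a nonzero integral.

In particular, any $q$ columns of $A$ are independent. By Example 2, a suitable global minimizer recovers any $m$ spikes, however close they are.

**Theorem 4.** *Let $A$ be given by (7) and let $G=\mathrm I$.*

*(i) Let $\mathcal U$ be an asymptotically continuous vertex map and let $d\ge1$ be an integer. For at least $p-2m(d+1)$ indices $j$, there is a sign $\epsilon$ such that $\mathcal U$ loses all the signals*

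$$\epsilon\,(a\,e_j-b\,e_{j+d}),\qquad a,b>0 .$$

*(ii) Under H3, one continuous minimizer function recovers all such signals, for all $j$ and both signs, whenever $p/(2m)\le d\le p/2$.*

*Proof.* The kernel satisfies $\kappa(0)=1$ and $\kappa(i/q)=0$ for $0<i<q$. With a pair $(u,h)$, associate the measure

$$\mu=\sum_ju[j]\,\delta_{j/p}+\sum_ih[i]\,\delta_{i/q}.$$

Then $v=Au+h$ is given by $v[i]=\int\kappa(i/q-t)\,d\mu(t)$. By trigonometric interpolation,

$$\int P\,d\mu=\sum_iP(i/q)\,v[i]\qquad\text{whenever }\deg P\le m. \tag{8}$$

(i) Take $v[i]=\cos(2\pi mi/q)$, and let $(u,h)$ be its representation with a pattern $\omega\in\Sigma$. Since $\omega$ is regular, the nonzero entries sit at distinct points of the circle, and there are at most $2m+1$ of them. By (8), $\mu$ annihilates the polynomials of degree at most $m-1$. It is nonzero, so it has exactly $2m$ cyclic sign changes. Choose a set $Z$ of $2m$ support points on which its signs alternate.

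Each point of $Z$ lies in at most $d+1$ of the arcs $[j/p,(j+d)/p]$. So at least $p-2m(d+1)$ of these arcs avoid $Z$. Fix one and add its two endpoints to $Z$.

The resulting $q+1$ points carry a nonzero measure that produces zero data. By (8) and the classical fact, its masses are all nonzero and alternate in sign. The two added points are neighbors. They therefore get opposite signs, and the signs on $Z$ still alternate. After a global change of sign, they agree on $Z$ with those of $\mu$.

Thus there are a pair $(u',h')$ supported on $Z$, with $\omega(u',h')\preceq\omega$, and a signal $x=\epsilon(ae_j-be_{j+d})$, with $a,b>0$, such that $Au'+h'=Ax$. By Theorem 1, $\mathcal U_\infty(Ax)=u'\ne x$. Hence $\omega(x,0)\notin\Sigma$, and every signal with this pattern is lost.

(ii) Let $T_m$ be the Chebyshev polynomial of degree $m$, and put

$$P(t)=T_m\big(1-c+c\cos2\pi(t-j/p)\big),\qquad c=\frac{1-\cos(\pi/m)}{1-\cos(2\pi d/p)}\in(0,1].$$

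Then $|P|\le1$, $P(j/p)=1$ and $P((j+d)/p)=-1$. By (8), any signal with the same data as $\epsilon(ae_j-be_{j+d})$ has ℓ₁ norm at least $a+b$. Equality forces its support into $\{|P|=1\}$. This set consists of critical points of $P$, so it has at most $2m$ elements, and the corresponding columns are independent. The ℓ₁ minimizer is therefore unique. Lemmas 1 and 2 conclude the proof. ∎

For ℓ₁ minimization, the critical separation $1/(2m)$ is known [6], [3]. The new part is (i): no continuous choice of local minimizers, for any potentials, improves on it by more than one pixel.

### 5.2 Polynomial Fitting with Unfaithful Entries

Let $r=0$ and $a_i=(1,t_i,\dots,t_i^{p-1})^\top$, where $t_1,\dots,t_q$ are distinct and $q\ge p$. A nonzero vector in the range of $A$ has at least $q-p+1$ nonzero entries. As in Example 2, the global minimizer for $\psi=|t|^\alpha$ with small $\alpha$ corrects any $\lfloor(q-p)/2\rfloor$ wrong entries.

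**Theorem 5.** *In this setting, every asymptotically continuous vertex map loses some pair $(u,h)$ in which $h$ has at most $\lceil q/(p+1)\rceil$ nonzero entries.*

*Proof.* Take $v[i]=t_i^p$, a configuration familiar from regression depth [18]. The residual $v-A\mathcal U_\infty(v)$ samples a monic polynomial $E$ of degree $p$. As $\mathcal U_\infty(v)$ is a vertex, $E$ has $p$ roots $z_1<\dots<z_p$ among the $t_i$.

The $p+1$ intervals $(-\infty,z_1]$, $[z_l,z_{l+1}]$ and $[z_p,\infty)$ contain $q+p$ sample points, counted with multiplicity. One of them, $I$, contains at most $\lceil q/(p+1)\rceil$. According to the type of $I$, divide $E$ by $t-z_1$, by $(t-z_l)(t-z_{l+1})$ or by $z_p-t$. The quotient $P$ is nonzero, has degree less than $p$, and has the sign of $E$ outside $I$.

Put $v'[i]=P(t_i)$ for $t_i\notin I$ and $v'[i]=0$ otherwise. By Theorem 1(ii), $\omega(0,v')\in\Sigma$, so $\mathcal U_\infty(v')=0$. But $v'=Au+h$, where $u\ne0$ holds the coefficients of $P$ and $h$ is supported on the samples in $I$. ∎

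For $p=2$ and $q=d+2$, at most $\lfloor(d+1)/3\rfloor$ errors can always be corrected. This is the bound that McMullen and Shephard [11] proved for centrally symmetric polytopes with $2d+4$ vertices. Here it is obtained without convexity.

## 6 Concluding Notes

A minimizer function that is continuous on the whole data space succeeds or fails according to signs alone. For the three families of operators studied here, this sharply limits exact recovery. Any method that returns strict local minimizers of (1) and exceeds these limits at large amplitudes must have jumps of size at least $c\|v\|$, for some $c>0$, at arbitrarily large data $v$.

Two questions remain open under H3. We do not know whether the factor $\log\log(p/q)$ in Theorem 3 can be removed. We also do not know whether a similar bound holds for every matrix $A$. For finite slopes, Theorem 2 reduces both questions, for continuous minimizer functions, to the known ℓ₁ theory.
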